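\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}[theorem]{{\sc Lemma}}
\newtheorem{prop}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}

\begin{document}
\title[The exact Berry-Esseen constant for geometric sums]{On the exact Berry-Esseen constant for geometric sums of centered i.i.d.\ random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Laplace approximation of a geometric sum of centered i.i.d.\ random variables with finite third moment. If the geometric index starts at $0$, we prove that the Kolmogorov distance is at most $1/(2\sqrt2)$ times the Lyapunov ratio. This holds without a remainder term, for every distribution of the summands and every value of the parameter $p$, and the constant is best possible. If the index starts at $1$, the same constant is valid with an additional term $3p/2$, which can be dropped when $p$ is below an absolute threshold. For Lyapunov ratios below another absolute threshold we find the exact worst-case error and all extremal distributions. The proofs use the Wiener-Hopf factorization.
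\end{abstract}

\maketitle

\section{Introduction}\label{intro}
A normalized geometric sum is a random variable of one of the two forms
\begin{equation}\label{sums}
W=\sqrt p\,\sum_{j=1}^{N}X_j\,,\qquad W_0=\sqrt{\frac pq}\,\sum_{j=1}^{N-1}X_j\,.
\end{equation}
Here $0<p<1$, $q=1-p$, $P(N=n)=pq^{n-1}$ for $n\geq1$, and $X_1,X_2,\dotsc$ are i.i.d.\ and independent of $N$. We always assume that $E[X_1]=0$, $\sigma^2:=E[X_1^2]>0$ and $\xi:=E|X_1|^3<\infty$. Both sums have variance $\sigma^2$, and as $p\downarrow0$ they converge to the centered Laplace distribution with this variance. We write $K(W)$ and $K(W_0)$ for their Kolmogorov distances to that distribution, and
\[L:=\frac{\xi}{\sigma^3}\sqrt{\frac pq}\]
for the Lyapunov ratio of $W_0$. For the role of geometric sums in risk, reliability and queueing theory, see \cite{Kal}.

By conditioning on $N$, D\"obler \cite{Doe} proved that
\begin{equation}\label{doebler}
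K(W)\leq 2C_{\mathcal K}\frac{\xi}{\sigma^3}\sqrt p+12p\,,
\end{equation}
where $C_{\mathcal K}$ is the classical Berry-Esseen constant. For i.i.d.\ summands one knows that $0.4097<C_{\mathcal K}\leq0.469$ (see \cite{Ess,Shev}). Korolev and Shevtsova \cite{KS} regard $W_0$ as a mixture of Poisson sums, for which they obtain the constant $0.3041$. This gives $K(W_0)\leq0.3041\sqrt\pi\,L$. The estimates in \cite{Shev} lower $0.3041$ to $0.3031$, and the resulting bound $K(W_0)\leq0.5373\,L$ is the best one we know of in the literature. Stein's method has been applied to geometric sums of centered variables by Pike and Ren \cite{PR}, Gaunt \cite{Gau} and Slepov \cite{Sle}, and to non-centered ones in \cite{DGS}. In particular, \cite{Sle} contains an optimal estimate in the ideal metric of order three.

Our aim is to find the optimal constant for the Kolmogorov distance, not only in the limit $p\downarrow0$ but in an inequality valid for all $p$. Under the above assumptions alone we prove that
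\begin{equation}\label{results}
K(W_0)\leq\frac{L}{2\sqrt2}\qquad\text{and}\qquad K(W)\leq\frac{1}{2\sqrt2}\frac{\xi}{\sigma^3}\sqrt p+\frac32p\,.
\end{equation}
In neither bound can $1/(2\sqrt2)=0.3535\ldots$ be lowered. We also show that there are absolute constants $p_0,L_0>0$, which we do not compute, with the following properties. For $p\leq p_0$ the term $\frac32p$ can be omitted, whatever the distribution of $X_1$. For $L\leq L_0$ and given $p,\sigma,\xi$, both distances are maximized precisely by the centered law on $\{0,\pm\xi/\sigma^2\}$. For comparison, the exact constant for sums with a non-random number $n$ of terms is conjectured to be Esseen's value $0.4097\ldots$, and He and Cheng \cite{HC} have recently proved the corresponding inequality for all $n$ beyond an absolute threshold.

The method makes no use of normal approximation. The Wiener-Hopf factorization writes a centered geometric sum as the difference of two independent geometric sums with positive terms, and it expresses $\xi$ exactly through the ladder heights. We estimate the two factors with exponential test functions. This is the idea behind Lundberg's inequality; see \cite{Bro,Kal} for related bounds on positive geometric sums. Since no exponential moments are available, error terms arise, and the main point is that the formula for $\xi$ absorbs all of them.

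Section \ref{setup} contains the factorization and general bounds in terms of ladder heights. In Section \ref{apps} we deduce \eqref{results} and then treat the cases of small $L$ and of small $p$.

\section{General approximation results}\label{setup}
The quantities $K(W)$, $K(W_0)$ and $L$ are scale-invariant, so in all proofs we take $\sigma^2=2p/q$. We put
\[S:=\sum_{j=1}^{N-1}X_j\,,\qquad \nu:=\frac qp\calL(X_1)\,,\qquad h:=\frac{\xi}{\sigma^2}=\sqrt2\,L\,.\]
Thus $\int z\,d\nu=0$, $\int z^2d\nu=\Var(S)=2$ and $\int|z|^3d\nu=2h$. Let $F$ be the distribution function of $S$, let $G$ be the one with density $\frac12e^{-|x|}$, and let $\Delta:=F-G$. Then $K(W_0)=\sup|\Delta|$. Since $G$ is continuous and symmetric and we may replace $X_j$ by $-X_j$, it suffices to bound $\Delta$ from above in terms of $h$.

For a finite measure $\Pi$ on $(0,\infty)$ with mass $|\Pi|>0$, let $T_\Pi$ be a sum of i.i.d.\ variables with law $\Pi/|\Pi|$, whose number is independent of them and is at least $n$ with probability $(|\Pi|/(1+|\Pi|))^n$, $n\geq0$. Then
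\[E[e^{itT_\Pi}]=\Bigl(1+\int(1-e^{ity})\Pi(dy)\Bigr)^{-1},\qquad E[T_\Pi]=\int y\,\Pi(dy)\,.\]

\begin{lemma}\label{geo}
Let $T=T_\Pi$.
\begin{enumerate}[{\normalfont(a)}]
\item For bounded measurable $f$ we have $f(0)=E\bigl[f(T)-\int(f(T+y)-f(T))\Pi(dy)\bigr]$.
\item For $x,t\geq0$ we have $P(T\geq x+t)\geq P(T\geq x)P(T\geq t)$.
\item For $x\in\R$ and $t\geq0$ we have $P(x\leq T\leq x+t)\leq P(T\leq t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is an identity between finite signed measures, and it holds for $f(y)=e^{ity}$. Given $T\geq x$, the lack of memory of the index shows that $T$ is the first partial sum in $[x,\infty)$ plus an independent copy of $T$. This yields (b) and (c).
\end{proof}

Let $S_n:=X_1+\dots+X_n$ and $\tau_\pm:=\inf\{n\geq1:\pm S_n>0\}$. The Wiener-Hopf factorization \cite[Section XVIII.3]{Fel} states that, with a constant $C_q>0$ not depending on $t\in\R$,
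\begin{equation}\label{wh}
1-qE[e^{itX_1}]=C_q\bigl(1-E[q^{\tau_+}e^{itS_{\tau_+}}]\bigr)\bigl(1-E[q^{\tau_-}e^{itS_{\tau_-}}]\bigr)\,.
\end{equation}
Define $\Pi_\pm(B):=E[q^{\tau_\pm};|S_{\tau_\pm}|\in B]/(1-E[q^{\tau_\pm}])$. These measures have finite third moments, because $|S_{\tau_\pm}|\leq|X_{\tau_\pm}|$ and $\sum_nq^n\xi<\infty$. Dividing \eqref{wh} by its value at $t=0$ gives
\begin{equation}\label{wh2}
1+\int(1-e^{itz})\nu(dz)=\Bigl(1+\int(1-e^{ity})\Pi_+(dy)\Bigr)\Bigl(1+\int(1-e^{-ity})\Pi_-(dy)\Bigr)\,.
\end{equation}
The left hand side is $1/E[e^{itS}]$. Hence we may write $S=M-I$ with independent $M=T_{\Pi_+}$ and $I=T_{\Pi_-}$. As $S$ is centered, $M$ and $I$ have the same mean $m>0$. Let $U$ and $V$ be independent with laws $y\Pi_+(dy)/m$ and $y\Pi_-(dy)/m$, and set
\[u:=E[U]\,,\qquad v:=E[V]\,,\qquad s:=\frac{u+v}2\,,\qquad d:=\frac{u-v}2\,,\]
\[\psi(y,z):=\frac{(y-z)^2}{\max(y,z)}\,,\qquad Q:=E[\psi(U,V)]\,,\qquad R:=E[(u-2U)_+]\,.\]
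Note that $|d|<s$.

\begin{prop}\label{moments}
If $f$ is measurable, $f(0)=0$ and $f(z)/(1+|z|^3)$ is bounded, then
\begin{equation}\label{friend}
\int f\,d\nu=mE\Bigl[\frac{f(U)}U+\frac{f(-V)}V\Bigr]+m^2E\Bigl[\frac{f(U)+f(-V)-f(U-V)}{UV}\Bigr]\,.
\end{equation}
Moreover, $m^2+ms=1$ and
\begin{equation}\label{third}
h=s+m^2Q+md^2+\frac m2\bigl(\Var(U)+\Var(V)\bigr)\,.
\end{equation}
\end{prop}

\begin{proof}
Multiplying out \eqref{wh2} gives \eqref{friend} for $f(z)=1-e^{itz}$, and the general case follows from the uniqueness theorem for Fourier transforms. The choice $f(z)=z^2$ yields $m^2+ms=1$. For $y,z>0$ one has
\[\frac{y^3+z^3-|y-z|^3}{yz}=y+z+2\psi(y,z)\,.\]
Thus $f(z)=|z|^3$ yields $h=\frac m2E[U^2+V^2]+m^2s+m^2Q$. This is \eqref{third}, since $u^2+v^2=2s^2+2d^2$ and $ms^2+m^2s=s$.
\end{proof}

\begin{remark}\label{three}
Identity \eqref{friend} is a random walk version of Vigon's \textit{\'equations amicales} \cite{Vig}. By \eqref{third} we have $s\leq h$, with equality if and only if $U=V=h$ almost surely. By \eqref{friend} and the definition of $\Pi_\pm$, this happens exactly when $X_1\in\{0,\pm h\}$ almost surely. In that case $M/h$ and $I/h$ are geometric with ratio $m/(m+s)=m^2$, so $S$ is symmetric, takes values in $h\mathbb Z$, and
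\begin{equation}\label{atom}
P(S=0)=\frac{1-m^2}{1+m^2}=\frac{h}{\sqrt{4+h^2}}\,.
\end{equation}
\end{remark}

\begin{lemma}\label{QR}
We have $Q\geq4d^2/(s+|d|)$, $R\leq\Var(U)/u$ and $R\leq Q$.
\end{lemma}

\begin{proof}
The function $\psi(y,z)=(y-z)_+^2/y+(z-y)_+^2/z$ is convex. Hence $Q\geq E[\psi(U,v)]\geq\psi(u,v)$, which is the first claim. The second follows from $u(u-2y)\leq(u-y)^2$. If $v\geq u$, the third follows from $\psi(y,v)\geq(v-2y)_+$.

Now let $t:=v/u<1$ and $\gamma:=1-t^2=\partial_y\psi(u,v)$. By convexity, $g(y):=\psi(y,v)-\gamma(y-u)$ is nonnegative. For $y\leq v$,
\[g(y)-(u-2y)=y^2/v-\gamma y+v(1-t)\geq v(1-t-\gamma^2/4)\geq0\,,\]
and for $y\geq v$ the left hand side is increasing. Thus $R\leq E[g(U)]\leq Q$.
\end{proof}

The next lemma disposes of the case $h\geq2$.

\begin{lemma}\label{half}
For $t\geq0$ we have $\Delta(t)\leq\frac12e^{-t}$ and $\Delta(-t)\leq\frac1{1+t}-\frac12e^{-t}$. Both bounds equal $\frac12$ at $t=0$ and are smaller for $t>0$.
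\end{lemma}

\begin{proof}
The first bound is trivial. For $t>0$, Lemma \ref{geo} (b) gives $1>m\geq t\sum_{j\geq1}P(I\geq t)^j$, so that $F(-t)\leq P(I\geq t)\leq1/(1+t)$. Finally, $(1-t)/(1+t)<e^{-t}$.
\end{proof}

We now choose the exponent of the test functions. Let
\[\vartheta(y):=\frac{\log(1+y/m)}y=\int_0^1\frac{dt}{m+ty}\,,\qquad\theta:=\vartheta(v)\,,\qquad a:=\frac{\theta u}2\,,\qquad c:=\frac{\theta v}2\,.\]
If $V$ were constant, $\theta$ would be the Lundberg exponent of $I$. From $e^{2c}=1+v/m$ and $m(m+v)=1-md$ we get
\begin{equation}\label{theta}
m\theta=\frac{ce^{-c}}{\sinh c}=c\coth c-c\leq1\,,\qquad\theta^2(1-md)=\Bigl(\frac{c}{\sinh c}\Bigr)^2\leq1\,.
\end{equation}
The expansion $\coth z-1/z=\sum_{n\geq1}2z/(z^2+\pi^2n^2)$ shows that this function has derivative at most $1/3$. Hence, for $z>0$,
\begin{equation}\label{coth}
0\leq\coth z-\frac1z\leq\frac z3\,,\qquad\coth^2z\geq\frac1{z^2}+\frac23\,.
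\end{equation}
Further, define
\[b(y):=\frac{1-e^{-\theta y}}y\,,\qquad A:=\frac1{1+mb(u)}\,,\qquad\rho:=\frac{\theta^2}6\min\bigl(\Var(V),3mv\bigr)\,.\]
Since $b$ is convex, $E[e^{-\theta M}]=(1+mE[b(U)])^{-1}\leq A$. Finally, let $\phi(t):=\min(1,e^{-\theta t})$ and
\[J(x):=1-E[\phi(M-x)]\,,\qquad r(t):=mE\Bigl[\frac{\phi(t-V)-\phi(t)}V\Bigr]-\phi(t)\,.\]

\begin{prop}\label{lund}
For $x\in\R$ we have
\begin{equation}\label{exact}
F(x)=E[\phi(M-x)]+E[r(S-x);S>x]\,.
\end{equation}
If $s\leq3$, then $r\leq\rho$ on $(0,\infty)$, and consequently
\begin{equation}\label{FJ}
(1+\rho)(1-F(x))\geq J(x)\geq1-Ae^{\theta x}\,,\qquad x\in\R\,.
\end{equation}
\end{prop}

\begin{proof}
Lemma \ref{geo} (a), applied to $I$ and $f=\phi(y-\cdot)$, gives $\phi(y)=P(I\geq y)-E[r(y-I);I<y]$. Taking $y=M-x$ yields \eqref{exact}.

Put $\mathsf e(y):=(e^y-1)/y$ and let $\ell$ be the tangent of $\mathsf e$ at $2c$. Since $m\theta\,\mathsf e(2c)=1$,
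\[m\theta\,\ell(y)=1+\gamma(y-2c)\,,\qquad\gamma:=\tfrac12(1+\coth c-1/c)\,.\]
With $z:=e^{-\theta t}\in(0,1)$ and $Y:=\theta V$, which has mean $2c$, we therefore have
\[r(t)=m\theta\,E\Bigl[\frac{\min(1,ze^Y)-z}Y-z\ell(Y)\Bigr]\,.\]
For $Y=y$ the expression in brackets is piecewise linear in $z$. Its values at the vertices $z=0,e^{-y},1$ are $0$, $e^{-y}(\mathsf e(y)-\ell(y))$ and $-\ell(y)$. We claim that each is at most $(y-2c)^2/(6m\theta)$.

By Taylor's formula,
\[\frac{e^{-y}(\mathsf e(y)-\ell(y))}{(y-2c)^2}=\int_0^1\!\!\int_0^1(1-\alpha)\beta^2e^{2c\beta(1-\alpha)-(1-\alpha\beta)y}\,d\alpha\,d\beta\]
is decreasing in $y$. At $y=0$ we have $m\theta(1-\ell(0))=2(c\coth c-1)\leq(2c)^2/6$, which settles the second value. For the third we need $\gamma^2\leq2/3$. This holds because $s\leq3$ implies $m>0.3$, $e^{2c}<21$, $c<1.6$ and $\gamma<0.77$. Hence $r(t)\leq\theta^2\Var(V)/6$.

In the same way,
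\[\frac{\min(1,ze^y)-z}y-z\leq e^{-y}(\mathsf e(y)-1)\leq\frac y2\,.\]
Together with $m\theta\leq1$ this gives $r(t)\leq m\theta^2v/2$. Thus $r\leq\rho$, and \eqref{FJ} follows from \eqref{exact} and $\phi(t)\leq e^{-\theta t}$.
\end{proof}

For positive $x$ we need a better bound on $J$. For $\kappa>0$ let
\[\omega_\kappa(y):=\frac{b(y)}{b(u)}-m\frac{e^{\kappa y}-1}y\,,\qquad\Omega_\kappa:=E[\omega_\kappa(U)_+]\,.\]

\begin{prop}\label{pos}
For $\kappa>0$ and $x\geq0$ we have
\begin{equation}\label{Jpos}
J(x)\geq(1-A)\bigl(e^{-\kappa x}-\Omega_\kappa E[e^{-\kappa M}]\bigr)\,.
\end{equation}
Moreover, $E[e^{-M/m}]\leq A$ and $\Omega_{1/m}\leq\frac\theta2\bigl(1+\frac{\theta u}6\bigr)R$.
\end{prop}

\begin{proof}
Let $g(t):=1-Ae^{\theta t}$ for $t\leq0$ and $g(t):=(1-A)e^{-\kappa t}$ for $t\geq0$. By Lemma \ref{geo} (a),
\[g(x)=E[H(x-M)]\,,\qquad\text{where}\quad H(t):=g(t)-mE\Bigl[\frac{g(t-U)-g(t)}U\Bigr]\,.\]
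For $t\leq0$ we have $H(t)=1-Ae^{\theta t}(1+mE[b(U)])\leq1-\phi(-t)$.

Now fix $y>0$. The quantity $e^{\kappa t}(g(t-y)-g(t))$ is constant for $t\geq y$. For $0\leq t\leq y$ it equals $e^{\kappa t}-Ae^{-\theta y}e^{(\kappa+\theta)t}-(1-A)$, a concave function of $e^{\kappa t}$. It is therefore at least the minimum of its values $Ayb(y)$ at $t=0$ and $(1-A)(e^{\kappa y}-1)$ at $t=y$. Since $mA=(1-A)/b(u)$, we obtain for $t>0$
\[e^{\kappa t}H(t)\leq(1-A)\Bigl(1-E\Bigl[\frac{b(U)}{b(u)}-\omega_\kappa(U)_+\Bigr]\Bigr)\leq(1-A)\Omega_\kappa\,.\]
Thus $g(x)\leq J(x)+(1-A)\Omega_\kappa E[e^{-\kappa(x-M)};M\leq x]$. By Lemma \ref{geo} (c), the last expectation is
\[\int_0^\infty\kappa e^{-\kappa t}P(x-t\leq M\leq x)\,dt\leq E[e^{-\kappa M}]\,,\]
which proves \eqref{Jpos}.

As $1/m\geq\theta$, we have $E[e^{-M/m}]\leq A$ and $\omega_{1/m}(y)\leq b(y)/b(u)-1-\theta y/2$. The right hand side is convex and decreasing. It equals $a+a\coth a-1\leq a+a^2/3$ at $y=0$, and $\tanh(a/2)-a/2\leq0$ at $y=u/2$. Hence it is at most $(a+a^2/3)(1-2y/u)_+$, which gives the bound on $\Omega_{1/m}$.
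\end{proof}

\section{Applications}\label{apps}

\subsection{The general case}
We have to distribute the terms of \eqref{third} among the errors in Propositions \ref{lund} and \ref{pos}. Define $\delta$ and $h_1$ by
\[4\delta:=s+md^2+\frac{m^2d^2}{s+|d|}\,,\qquad h_1:=s+(1+m^2)\frac{d^2}s\,.\]
By \eqref{third}, Lemma \ref{QR} and $ms=1-m^2$,
\begin{align}
h&\geq4\delta+\frac m2\Var(V)+\Bigl(\frac34m^2+\frac12mu\Bigr)R\,,\label{bud1}\\
h&\geq h_1+\frac m2\Var(V)\,.\label{bud2}
\end{align}

\begin{lemma}\label{scalar}
If $h<2$, then
\begin{enumerate}[{\normalfont(a)}]
\item $A\leq\frac12+\delta-\frac{s^3}{400}$,
\item $\theta^2(2-4\delta)\leq3m$,
\item $(1-4\delta^2)\frac\theta2\bigl(1+\frac{\theta u}6\bigr)\leq\frac34m^2+\frac12mu$, and
\item $\rho(4-h)+4A(1-\theta)_+\leq h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $s\leq4\delta<2$, hence $m>\sqrt2-1$, and $2|d|\leq h_1<2$. Put $k:=md$. We use freely that $s=1/m-m$, $m^2\leq1-k$ and $\theta^2\leq1/(1-k)$.

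(a) By \eqref{theta}, $4A-2=2\tanh(\beta/2)$ with
\[\beta:=-\log(mb(u))=\theta s+\int_a^c\Bigl(\coth z-\frac1z\Bigr)dz\,.\]
We claim that $\beta\leq\bar\beta$ for some $\bar\beta>0$ with $\bar\beta^{-2}+\frac17\geq(4\delta)^{-2}$. If $d<0$, then \eqref{coth} and $m>1/3$ give
\[\beta\leq s\Bigl(\theta+\frac{\theta^2|d|}6\Bigr)\leq\frac s2\Bigl(1+\theta^2\Bigl(1+\frac{|d|}3\Bigr)\Bigr)\leq s\,,\]
and we take $\bar\beta=s$. If $d\geq0$, we take $\bar\beta=\theta s$ and put $t:=d/s\in[0,1)$. The AM-GM inequality and $\sqrt{1+7t}\geq1+\frac32t$ yield
\begin{align*}
k-\frac{s^2}7&=t+\frac27-\Bigl(t+\frac17\Bigr)m^2-\frac1{7m^2}\leq t+\frac27-\frac27\sqrt{1+7t}\\
&=\frac{7t^2}{2+7t+2\sqrt{1+7t}}\leq\frac{7t^2}{4+10t}\leq\frac{2t^2}{1+3t}\leq\frac{2t^2}{1+t+2t^2}\,.
\end{align*}
Since $4\delta/s=1+t^2\bigl(ms+\frac{m^2}{1+t}\bigr)\geq1+\frac{t^2}{1+t}$, we conclude that
\[s^2\Bigl(\bar\beta^{-2}+\frac17\Bigr)\geq1-k+\frac{s^2}7\geq\Bigl(1+\frac{2t^2}{1+t}\Bigr)^{-1}\geq\Bigl(\frac s{4\delta}\Bigr)^2\,,\]
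as claimed. Now \eqref{coth} and $4\delta<2$ give
\[4A-2\leq\Bigl(\bar\beta^{-2}+\frac16\Bigr)^{-1/2}\leq4\delta\Bigl(1+\frac{(4\delta)^2}{42}\Bigr)^{-1/2}\leq4\delta-\frac{(4\delta)^3}{100}\,,\]
which implies (a).

(b) We have $2-s\leq2m$ and $d^2\geq k^2/(1-k)$. Thus
\[2-4\delta\leq m\Bigl(2-\frac{k^2}{1-k}\Bigr)\leq3m(1-k)\leq\frac{3m}{\theta^2}\,,\]
the middle inequality being equivalent to $(1-2k)^2\geq0$.

(c) First, $\theta\leq1+k_+$. This is clear for $k\leq0$. For $k>0$ we have $k^2<m^2\leq1-k$, whence $(1+k)^2(1-k)=1+k(1-k-k^2)\geq1$. Next, $(4\delta)^2\geq s^2+(2ms+m^2)d^2\geq s^2+d^2$, and $k_+\leq k/2+(m^2+d^2)/4$. Therefore
\[(1-4\delta^2)\theta\leq1-\frac{s^2+d^2}4+k_+\leq\frac32-\frac1{4m^2}+\frac k2\leq\frac12+m^2+\frac k2=\frac32m^2+\frac12mu\,.\]
By (b), also $(1-4\delta^2)\theta^2u/12\leq(2-4\delta)\theta^2u/12\leq mu/4$. Adding half of the first estimate to the second gives (c).

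(d) By the definition of $\rho$,
\[\rho(4-h)-\frac m2\Var(V)\leq B:=\frac{mv}2\bigl(\theta^2(4-h)-3m\bigr)_+\,.\]
In view of \eqref{bud2} it suffices to prove $B+4A(1-\theta)_+\leq h_1$. By concavity in $v$,
\[m\theta^2v\leq\frac v{m+v}\leq ms-m^3d\,.\]
The function $\vartheta$ is convex and decreasing. Its value $\theta_0:=\vartheta(s)=\frac2s\arsinh\frac s2$ lies in $[1-s^2/24,1]$, and $-\vartheta'(s)=(\theta_0-m)/s\leq m/(1+m)$. Hence
\[(1-\theta)_+\leq\frac{s^2}{24}+\frac m{1+m}(-d)_+\,.\]
Also $s/6=(1-m)(1+1/m)/6\leq0.59(1-m)$.

If $d\geq0$, then (b) gives $B\leq m\theta^2v\leq ms$, so $B+4A(1-\theta)_+\leq ms+s^2/6\leq s\leq h_1$.

If $d<0$, then $\theta\leq1$, so $\theta^2(4-h)-3m\leq\theta^2(4-1/m-2m)\leq1.18\,\theta^2$. The proof of (a) shows that $4A\leq2+s$, and $(2+s)\frac m{1+m}=4-(1+m)-\frac2{1+m}\leq1.18$. Consequently,
\[B+4A(1-\theta)_+\leq0.59(ms+m^3|d|)+\frac{s^2}6+1.18|d|\leq0.59s+1.18\Bigl(1+\frac{m^3}2\Bigr)|d|\,.\]
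On the other hand, $h_1-0.59s\geq\sqrt{1.64(1+m^2)}\,|d|$. Since $(1+m^3/2)^2\leq\frac98(1+m^2)$ and $\frac98\cdot1.18^2<1.64$, the claim follows.
\end{proof}

\begin{prop}\label{key}
If $h<2$, then
\[(1+\rho)\Bigl(\frac h4-\Delta(x)\Bigr)\geq
\begin{cases}
\frac{s^3}{400}e^x\,,&x\leq0\,,\\[1mm]
\max\bigl\{\frac{s^2}{20}(1-e^{-x}),\ \frac{s^3}{400}+1-e^{\theta x}\bigr\}\,,&x\geq0\,.
\end{cases}\]
\end{prop}

\begin{proof}
Let $\epsilon:=h/4$ and $\eta:=(\frac14-\delta^2)\Omega_{1/m}$. Lemma \ref{scalar} (b) gives $\rho(2-h)\leq\frac m2\Var(V)$. Proposition \ref{pos} and Lemma \ref{scalar} (c) give $4\eta\leq(\frac34m^2+\frac12mu)R$. So, by \eqref{bud1},
\begin{equation}\label{total}
\delta+\eta+\rho(\tfrac12-\epsilon)\leq\epsilon\,.
\end{equation}

Let $x\leq0$ and $y:=e^x$. From \eqref{FJ} and $y^\theta\leq y+(1-\theta)_+(1-y)$ we get
\[(1+\rho)(\epsilon-\Delta(x))\geq\epsilon+\frac y2-A\bigl(y+(1-\theta)_+(1-y)\bigr)-\rho\Bigl(1-\epsilon-\frac y2\Bigr)\,.\]
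The right hand side is affine in $y$. At $y=0$ it is nonnegative by Lemma \ref{scalar} (d). At $y=1$ it is at least $s^3/400$ by \eqref{total} and Lemma \ref{scalar} (a). This proves the first case.

Let $x\geq0$ and $y:=e^{-x}$. By \eqref{FJ} and \eqref{total},
\[(1+\rho)(\epsilon-\Delta(x))\geq J(x)-\frac y2+\delta+\eta\,.\]
Inserting $J(x)\geq1-Ae^{\theta x}$ and Lemma \ref{scalar} (a) gives the second entry of the maximum. For the first we use Proposition \ref{pos} with $\kappa=1/m$. Since $J\geq0$ and $A\leq\frac12+\delta<1$,
\[J(x)\geq(\tfrac12-\delta)\bigl(y^{1/m}-(\tfrac12+\delta)\Omega_{1/m}\bigr)\geq(\tfrac12-\delta)\Bigl(1-\frac{1-y}m\Bigr)-\eta\,.\]
Hence $(1+\rho)(\epsilon-\Delta(x))\geq(1-y)(m+2\delta-1)/(2m)$. It remains to note that $m+2\delta-1\geq\sqrt{1+s^2/4}-1\geq s^2/10$.
\end{proof}

\begin{theorem}[Exact Berry-Esseen constant, index starting at $0$]\label{main}
Let $X_1,X_2,\dotsc$ be i.i.d.\ with $E[X_1]=0$, $\sigma^2=E[X_1^2]>0$ and $\xi=E|X_1|^3<\infty$. Then, for every $p\in(0,1)$, the sum $W_0$ in \eqref{sums} satisfies
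\[K(W_0)\leq\frac1{2\sqrt2}\,\frac\xi{\sigma^3}\sqrt{\frac p{1-p}}\,.\]
The constant $1/(2\sqrt2)$ cannot be replaced by a smaller one.
\end{theorem}

\begin{proof}
The right hand side equals $h/4$. The bound follows from Proposition \ref{key} if $h<2$ and from Lemma \ref{half} if $h\geq2$. For $X_1=\pm\sigma$, \eqref{atom} gives $K(W_0)\geq h/(2\sqrt{4+h^2})$, which is asymptotic to $h/4$ as $p\downarrow0$.
\end{proof}

To treat $W$ and $W_0$ together, let $w\in\{0,p/q\}$ and $\la:=(1+w)^{-1/2}$, and define
\begin{equation}\label{Fw}
F_w:=(1+w)F-w1_{[0,\infty)}\,,\qquad\Delta_w(x):=F_w(x)-G(\la x)\,.
\end{equation}
Since $F_{p/q}$ is the distribution function of $\sum_{j=1}^NX_j$, we have $K(W)=\sup|\Delta_{p/q}|$. Note that $w\leq h^2/2$, because $h\geq\sigma$, and that $\sup|\Delta_w-\Delta|=O(w)$. Here and below, $O(\cdot)$ involves absolute constants only.

\begin{theorem}[Berry-Esseen bound, index starting at $1$]\label{main2}
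Under the assumptions of Theorem \ref{main}, for every $p\in(0,1)$,
\[K(W)\leq\frac1{2\sqrt2}\,\frac\xi{\sigma^3}\sqrt p+\frac32p\,.\]
The constant $1/(2\sqrt2)$ cannot be lowered, even if $\frac32$ is increased.
\end{theorem}

\begin{proof}
Let $w=p/q$, so that $\la=\sqrt q$ and the first term of the bound is $\la h/4$. For $x\geq0$ we have $1-F_w(x)\geq\la(1-F(x))$. Thus Theorem \ref{main} and $e^{-\la x}\leq\la e^{-x}+1-\la$ give $\Delta_w(x)\leq\la h/4+p/2$.

For $x<0$ we have $qF_w(x)=F(x)\leq G(\la x)+h/4$, whence $\la^3\Delta_w(x)\leq\la h/4+pG(\la x)$. If $\Delta_w(x)\geq0$, then $1-\la^3\leq\frac32p$ yields $\Delta_w(x)\leq\la h/4+\frac32pF_w(x)$. This proves the bound. Optimality follows from the example $X_1=\pm\sigma$, since $K(W)=K(W_0)+O(p)$ as $p\downarrow0$.
\end{proof}

\subsection{The case of a small Lyapunov ratio}
To identify the extremal distributions we use that the measure $\nu$ in \eqref{friend} is nonnegative. This ties the laws of $U$ and $V$ to each other.

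\begin{lemma}\label{rigid}
If $s\leq1$, then $E|U-s|+E|V-s|+|d|=O(Q)$.
\end{lemma}

\begin{proof}
By Jensen's inequality it suffices to show that $E|U-V|=O(Q)$. This is trivial if $Q=0$ or $Q\geq s/100$. So let $0<Q<s/100$, which implies $|d|<s/10$ by Lemma \ref{QR}. Call $y>0$ \textit{far} if $|y-s|>s/4$. For far $y$, both $\psi(y,v)$ and $\psi(u,y)$ are at least a positive absolute multiple of $y+s$. Hence
\[E[U+s;U\text{ far}]+E[V+s;V\text{ far}]=O(Q)\,.\]
In particular, each of $U,V$ is far with probability $O(Q/s)$, and the event that at least one of them is far contributes $O(Q)$ to $E|U-V|$.

Fix a smooth $\chi\geq0$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-\frac34,\frac34)$. We apply \eqref{friend} to
\[f(z):=\bigl(\sqrt{z^2+Q^2}-Q\bigr)\chi(z/s)\geq0\,,\]
which satisfies $f'=O(1)$ and $f''=O(1/Q)$. The first expectation in \eqref{friend} is $O(Q/s)$. The quotient in the second is bounded in modulus by $\|f''\|_\infty$ and by $2\|f'\|_\infty/\max(U,V)$. By independence, the event that both variables are far contributes $O(Q^{-1}(Q/s)^2)=O(Q/s^2)$. The event that exactly one is far also contributes $O(Q/s^2)$. If neither is far, the quotient is at most $-\frac{16}{25s^2}(|U-V|-Q)_+$. Since $\int f\,d\nu\geq0$ and $m>\frac12$, it follows that $E[(|U-V|-Q)_+;\text{neither is far}]=O(Q)$, which completes the proof.
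\end{proof}

\begin{theorem}[Exact worst case for small $L$]\label{extremal}
There is an absolute constant $L_0>0$ such that, under the assumptions of Theorem \ref{main} and for $L\leq L_0$,
\[K(W_0)\leq\frac L{2\sqrt{2+L^2}}\qquad\text{and}\qquad K(W)\leq\max\Bigl\{\frac12-\zeta,\ \zeta-\frac12e^{-\sqrt{2q}\,L}\Bigr\}\,,\]
where $\zeta:=\frac1{2q}\bigl(1-L/\sqrt{2+L^2}\bigr)$. In each bound, equality holds if and only if $X_1\in\{0,\pm\xi/\sigma^2\}$ almost surely.
\end{theorem}

\begin{proof}
Throughout, $h$ is smaller than a suitable absolute constant, and $\Sigma:=h-s$. With $w$ and $\la$ as in \eqref{Fw}, let
\[\zeta_w(y):=\frac{1+w}2\Bigl(1-\frac y{\sqrt{4+y^2}}\Bigr)\,,\qquad D_w(y):=\max\Bigl\{\frac12-\zeta_w(y),\ \zeta_w(y)-\frac12e^{-\la y}\Bigr\}\,.\]
The two asserted bounds are $D_0(h)$ and $D_{p/q}(h)$. Both entries of the maximum have derivative $\frac14+O(h)$ on $[0,h]$. Hence
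\begin{equation}\label{Dw}
D_w(h)\geq D_w(s)+\bigl(\tfrac14-O(h)\bigr)\Sigma\,,\qquad D_w(h)=\tfrac h4+O(h^2)\,.
\end{equation}
If $\Sigma=0$, then $F_w=\zeta_w(h)$ on $[-h,0)$ by Remark \ref{three}, so that $\sup|\Delta_w|\geq D_w(h)$. By that remark and symmetry it is therefore enough to prove, for an absolute constant $c_0>0$,
\begin{equation}\label{goal}
\sup\Delta_w\leq D_w(h)-c_0\min(\Sigma,h^{3/2})\,.
\end{equation}
We may assume $w\leq2s^2$. Indeed, otherwise $\Sigma>h/2$, and since $w=O(h^2)$, \eqref{goal} follows, with a smaller $c_0$, from the case $w=0$.

Let $\theta_0=\vartheta(s)=1-s^2/24+O(s^4)$ and $A_0:=1/(1+m^2)=\frac12+\frac s4+O(s^3)$. Then $e^{-\theta_0s}=m^2$ and $(1+w)(1-A_0)=\zeta_w(s)$. The number $\beta$ in the proof of Lemma \ref{scalar} (a) equals $\theta_0s+O(s|d|)$. So \eqref{third} and Lemma \ref{rigid} give
\begin{equation}\label{pert}
\theta=\theta_0+O(\Sigma)\,,\qquad A=A_0+O(h\Sigma)\,,\qquad\frac\rho2+\frac Q8\leq\Bigl(\frac16+O(h)\Bigr)\Sigma\,.
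\end{equation}

\textit{The range $x\geq0$.} Choose $\kappa:=\la/(2\zeta_w(s))$. Then $\kappa\geq\la$ and $m\kappa=1+O(s^2)$. The function $\omega_\kappa$ is decreasing and equals $\frac12(u-2y)+O(s^2)$ for $y\leq2s$. Hence $\omega_\kappa(U)_+\leq\frac12(u-2U)_++O(s^2)$, and $\omega_\kappa(U)>0$ forces $2|U-s|+|d|\geq s/2$. By Lemma \ref{rigid}, this event has probability $O(\Sigma/s)$. With $R\leq Q$ we get $\Omega_\kappa\leq Q/2+O(h\Sigma)$. Jensen's inequality, applied as for $A$, gives $E[e^{-\kappa M}]\leq\frac12+O(h)$. Now \eqref{FJ}, \eqref{Jpos} and \eqref{pert} yield
\[1-F_w(x)\geq\zeta_w(s)e^{-\kappa x}-\bigl(\tfrac16+O(h)\bigr)\Sigma\,.\]
The function $\frac12e^{-\la x}-\zeta_w(s)e^{-\kappa x}$ has derivative $\frac\la2(e^{-\kappa x}-e^{-\la x})\leq0$. Thus
\begin{equation}\label{near}
\Delta_w(x)\leq D_w(s)+\bigl(\tfrac16+O(\sqrt h)\bigr)\Sigma\,.
\end{equation}

\textit{The range $x=-t$ with $0<t\leq\sqrt h$.} We prove \eqref{near} again. As $D_w(s)>0$, we may assume $\Delta_w(-t)\geq0$, so that $1-F_w(-t)\leq\frac12+\sqrt h$. By \eqref{exact} and \eqref{Fw},
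\[F_w(-t)\leq(1+w)Ae^{-\theta t}+wr(t)+\rho(1-F_w(-t))\,.\]
Let $r_0$ be defined like $r$, with $s$ and $\theta_0$ in place of $V$ and $\theta$. Then $r_0(t)=0$ for $t\geq s$, and $r_0(t)=\frac ms(1-e^{-\theta_0t})-e^{-\theta_0t}$ for $0\leq t\leq s$. The function $g(y):=\phi(t-y)-\phi(t)$ is $\theta$-Lipschitz with $g(0)=0$, so $|g(y)/y-g(s)/s|\leq2\theta|y-s|/s$. Also, $g(s)/s$ has derivative $O(1)$ with respect to $\theta$. Lemma \ref{rigid} therefore gives $r(t)=r_0(t)+O(\Sigma/s)$. With \eqref{pert} and $w\leq2s^2$ we obtain
\[\Delta_w(-t)\leq\Psi(t)+\bigl(\tfrac16+O(\sqrt h)\bigr)\Sigma\,,\qquad\Psi(t):=(1+w)A_0e^{-\theta_0t}+wr_0(t)-\tfrac12e^{-\la t}\,.\]
The values $\Psi(0)$ and $\Psi(s)$ are the two entries in $D_w(s)$, so it remains to see that $\Psi$ is maximal on $[0,\sqrt h]$ at $0$ or at $s$. On $(s,\sqrt h)$ we have $\Psi'(t)=-e^{-t}(s/4+O(s^2))<0$. If $\la\leq\theta_0$, then on $[0,s]$ the function $\Psi$ is convex in the variable $e^{-\theta_0t}$. If $\la>\theta_0$, then $w\leq s^2/10$, and on $(0,s)$ we have $\Psi'=-s/4+w/s+O(s^2)<0$. This proves \eqref{near}.

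\textit{The range $x<-\sqrt h$.} Let $y:=e^x$. If $\Delta(x)\geq0$, then \eqref{FJ} gives
\[\Delta(x)\leq y\Bigl(A-\frac12+\frac\rho2\Bigr)+(1-y)\bigl(A(1-\theta)_++\rho\bigr)\,.\]
By \eqref{pert}, the first bracket is at most $h/4+O(h^2)$. We have $\theta=1+d/2+O(h^2)$ and $6\rho\leq\theta^2(0.7\Var(V)+0.9v)$. Hence, up to $O(h^2)$, the second bracket is at most
\[0.15s+0.4|d|+0.12\Var(V)\leq0.24\Bigl(s+\frac{2d^2}s+\frac12\Var(V)\Bigr)\leq0.24h+O(h^2)\,,\]
where we used \eqref{bud2}. Whatever the sign of $\Delta(x)$, it follows that
\[\Delta_w(x)\leq\frac h4-\bigl(1-e^{-\sqrt h}\bigr)\frac h{100}+O(h^2)\,.\]
Together with \eqref{near} and \eqref{Dw}, this proves \eqref{goal}.
\end{proof}

\subsection{The case of small $p$}
Finally, we remove the term $\frac32p$ from Theorem \ref{main2} for small $p$. Since $\xi/\sigma^3$ is unrestricted, $L$ need not be small, and we need the following complement to Theorem \ref{extremal}.

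\begin{lemma}\label{gap}
For every $h_*>0$ there is $c_*>0$, depending only on $h_*$, such that $h\geq h_*$ implies $K(W_0)\leq h/4-c_*$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of laws, parameters $p$ and points $x$ along which $h\geq h_*$ and $\Delta(x)-h/4\to0$. By Lemma \ref{half}, the points $x$ are bounded and $\limsup h\leq2$. We may thus assume that $h$, $s$ and $x$ converge and that $s\leq3$. Then $\theta$ and $\rho$ are bounded, and $A$ is bounded away from $1$.

If $s\to0$, then $m,\theta\to1$, $A\to\frac12$ and $\rho,\Omega_{1/m}\to0$. So \eqref{FJ} and \eqref{Jpos} give $\limsup\Delta(x)\leq0$, a contradiction. If $h\to2$, then Lemma \ref{half} forces $x\to0$ and hence $F(x)\to1$, which contradicts \eqref{FJ}. In the remaining case Proposition \ref{key} eventually applies, and its right hand side stays bounded away from $0$. This is again a contradiction.
\end{proof}

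\begin{theorem}[Bound without remainder, index starting at $1$]\label{main3}
There is an absolute constant $p_0>0$ such that, under the assumptions of Theorem \ref{main} and for all $p\leq p_0$,
\[K(W)\leq\frac1{2\sqrt2}\,\frac\xi{\sigma^3}\sqrt p\,.\]
\end{theorem}

\begin{proof}
With $w=p/q$ the right hand side is $\la h/4$. For small $h$, by Theorem \ref{extremal}, it suffices to check that $D_w(h)\leq\la h/4$ whenever $0\leq w\leq h^2/2$. For the first entry of the maximum,
\[\tfrac12-\zeta_w(h)\leq\tfrac h4-\tfrac w4\leq\tfrac{\la h}4\,.\]
For the second, the difference $\zeta_w(h)-\frac12e^{-\la h}-\la h/4$ has derivative $\frac12+O(h)$ with respect to $w$. At $w=h^2/2$ it equals, up to $O(h^4)$,
\[\Bigl(\frac12-\frac h4+\frac{h^2}4-\frac{3h^3}{32}\Bigr)-\Bigl(\frac12-\frac h2+\frac{h^2}4+\frac{h^3}{24}\Bigr)-\Bigl(\frac h4-\frac{h^3}{16}\Bigr)=-\frac{7h^3}{96}\,.\]
So the claim holds for $h\leq h_*$, where $h_*>0$ is an absolute constant. For $h_*\leq h\leq8$ and small $p$, Lemma \ref{gap} gives $K(W)\leq h/4-c_*+O(p)\leq\la h/4$. For $h\geq8$ and $p\leq3/4$ we have $\la h/4\geq1$, and there is nothing to prove.
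\end{proof}

\begin{remark}
Some restriction on $p$ is necessary in Theorem \ref{main3}. For $X_1=\pm\sigma$ and $p\uparrow1$ one has $K(W)\to\frac12(1-e^{-\sqrt2})=0.378\ldots>1/(2\sqrt2)$. We do not determine the best constant in a bound for $K(W)$ that has no remainder and holds for all $p$. Also, the factorization \eqref{wh} requires identically distributed summands, so our results do not cover the non-identically distributed case of \cite{Doe}.
\end{remark}

\end{document}
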